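# A Newton Algorithm with Lazy Gradients for Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many gradients a Newton method needs. In the distributed Newton algorithm of Bullins et al. (2021), an accurate gradient requires communication, whereas curvature is queried locally. We therefore give an algorithm separate budgets of $R$ gradients and $T\ge R$ Hessians. For convex objectives with Lipschitz Hessian, the min-max error is of order $R^{-5/2}T^{-1}$ for deterministic algorithms. For randomized algorithms with $R\gtrsim\log\log T$ it is $R^{-3/2}T^{-2}$, up to a power of $\log\log T$. Thus the $T^{-2}$ rate of cubic regularization takes $\Theta(T^{2/5})$ gradients deterministically, but only $\Theta(\log\log T)$ with randomness. The main tool is a self-bounding inequality for convex functions, which lets us beat the rate suggested by optimal Monte Carlo quadrature. For quasi-self-concordant objectives we show that, up to logarithms, high accuracy is attainable exactly when $T\sqrt R\gtrsim\alpha B$.

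## 1 Introduction

Second-order methods are usually analyzed with an oracle that returns the gradient and the Hessian together. The method FedSN of Bullins et al. (2021) has a separate oracle for each, and the two behave differently. Gradient noise is additive and is reduced by averaging over $M$ machines, which costs one of $R$ rounds of communication. The noise in a Hessian-vector product shrinks with the vector, and each machine computes many such products per round.

FedSN evaluates all the products of a round at a single point, although its oracle accepts any point. A machine could instead keep moving, and update its gradient by integrating Hessians along the way. This raises the question we study: **how well can one optimize with $R$ gradients and $T\gg R$ Hessians?**

To isolate the question we make both oracles exact and count full Hessians. This idealizes the regime in which local curvature is accurate, local gradients are too noisy to use, and machines are plentiful. We write $K=T/R$ for the number of Hessians per gradient.

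**Table 1:** Guarantees with $R$ gradients and $T\ge R$ Hessians, omitting constants and logarithms. Parameters are defined in Section 2. Bold rows have matching lower bounds.

| Algorithm | Guarantee | Assump. | Reference |
|---|---|---|---|
| Cubic regularization | $QB^3/R^2$ | A3 | Nesterov and Polyak (2006) |
| Accelerated Newton | $QB^3/R^{7/2}$ | A3 | Monteiro and Svaiter (2013) |
| **Deterministic** | $QB^3/(R^{5/2}T)$ | A3 | Theorems 4(a), 5(a) |
| **Randomized**, $R\gtrsim\log\log T$ | $QB^3/(R^{3/2}T^2)$ | A3 | Theorems 4(b), 5(b) |
| **Randomized**, $R$ fixed | $QB^3/T^{2-2^{-R}}$ | A3 | Theorems 4(c), 5(c) |
| Outer loop of FedSN | high accuracy if $R\gtrsim\alpha B$ | A2 | Bullins et al. (2021) |
| Ball acceleration | high accuracy if $R^{3/2}\gtrsim\alpha B$ | A2 | Carmon et al. (2020) |
| **Deterministic or randomized** | high accuracy if $T\sqrt R\gtrsim\alpha B$ | A2 | Theorems 4(d), 5(d) |

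### Stronger smoothness conditions and gradient tracking

A gradient difference is an integral of the Hessian. With $K$ nodes, a Lipschitz function can be integrated to error $K^{-1}$ deterministically and $K^{-3/2}$ with randomness, and no better (Bakhvalov, 1959). One might expect extra Hessians to improve Newton's method by these same factors.

This is correct for deterministic methods, but randomized methods gain $K^{-2}$. The reason is that a convex function with $Q$-Lipschitz Hessian satisfies

$$\|(\nabla^2F(x+s)-\nabla^2F(x))s\|^2\le4Q\|s\|\,\langle\nabla F(x+s)-\nabla F(x),s\rangle.\tag{1}$$

The left side controls the noise created by a step $s$. For a regularized Newton step, the right side is paid for by a decrease in the gradient norm. The total noise therefore telescopes.

### Our results

Theorems 4 and 5 give the upper and lower bounds in Table 1. The deterministic rate is tight up to constants for all $T\ge R\ge1$. The randomized rate is tight up to a factor $(\log\log K)^{3/2}$ once $R\gtrsim\log\log K$. For each fixed $R$ we find the exact exponent of $T$.

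In terms of rounds, $K$ local Hessians per round reduce the usual $(QB^3/\epsilon)^{2/7}$ by a factor of about $K^{4/7}$. Under quasi-self-concordance they reduce $(\alpha B)^{2/3}$ by a factor of about $K^{2/3}$. The lower bounds assume neither a span condition nor bounded queries.

### Comparison with previous methods

With a joint oracle, the rate $R^{-7/2}$ is attained by Monteiro and Svaiter (2013), and without logarithms by Kovalev and Gasnikov (2022) and Carmon et al. (2022). It is optimal for that oracle (Arjevani et al., 2019). Work on lazy Hessians separates the budgets in the opposite regime $T\le R$ (Doikov et al., 2023; Chen et al., 2025; Zhang et al., 2026). We know of no earlier min-max result for $T\gg R$.

The closest algorithmic work is that of Arjevani et al. (2020), who track gradients by summing Hessian-vector products in stochastic non-convex optimization. Several other ingredients are also borrowed:

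- Evaluating the Hessian at a random point of each step appears in Shen et al. (2019).
- Telescoping the variance against the gradient norm is the idea behind SARAH (Nguyen et al., 2017). There it rests on first-order smoothness, which (1) replaces.
- Inequality (1) comes from applying Glaeser's (1963) inequality to a suitable nonnegative function.
- Our outer loop is a fixed-parameter form of the damped acceleration of Carmon et al. (2022).
- The exponent $2^{-R}$ parallels batched bandits (Perchet et al., 2016).
- Our chain constructions use flat links, as in Woodworth and Srebro (2016), and rarely revealed links, as in Woodworth et al. (2021).

## 2 Preliminaries

We minimize $F:\mathbb R^d\to\mathbb R$, whose minimum is $F^*$. Norms are Euclidean or operator norms, and $c,C>0$ denote universal constants.

**Assumption 1 (A1).** $F$ is convex and $C^2$, and has a minimizer $x^*$ with $\|x^*\|\le B$.

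**Assumption 2 (A2).** A1 holds, $F$ is $C^3$, $\nabla^2F\preceq HI$, and $F$ is $\alpha$-quasi-self-concordant (Bach, 2010) for some $\alpha>0$:
$$|\nabla^3F(x)[v,u,u]|\le\alpha\|v\|\,\nabla^2F(x)[u,u].$$

**Assumption 3 (A3).** A1 holds and $\nabla^2F$ is $Q$-Lipschitz.

An algorithm makes at most $R$ gradient queries and $T$ Hessian queries, adaptively and in any order, where $1\le R\le T$. A gradient query returns only $\nabla F(x)$, and a Hessian query returns only $\nabla^2F(x)$.

Let $\mathcal E_{\rm det}(R,T)$ be the least error $F(\hat x)-F^*$ that deterministic algorithms can guarantee under A3 in every dimension. Define $\mathcal E_{\rm rand}(R,T)$ likewise for randomized algorithms that succeed with probability at least $2/3$.

## 3 Main results

Like FedSN, the method has three layers: an outer loop over trust-region subproblems, a search over a regularization parameter, and an inner solver. All proofs are in the appendices.

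**Definition 1.** Given a center $y$ and a radius $r$, a pair $(z,\mu)$ with $\mu>0$ is *accurate* if $\|\nabla F(z)+\mu(z-y)\|\le\mu r/2$. It *solves the subproblem* $(y,\lambda,r)$ if it is accurate, $\mu\ge\lambda$, and either $\mu=\lambda$ or $\|z-y\|\ge r$.

> **Algorithm 1** PHASE$(x_0,\tau,\lambda,D)$
>
> Set $r=\tau^{3/2}D$, $N=\lceil12/\tau\rceil$ and $v_0=0$. For $t=0,\dots,N-1$:
> 1. Set $y_t=(1-\tau)x_t+\tau v_t$.
> 2. Find $(z_t,\mu_t)$ solving $(y_t,\lambda,r)$, and set $\gamma_t=\lambda/\mu_t$.
> 3. Set $x_{t+1}=(1-\gamma_t)x_t+\gamma_tz_t$ and $v_{t+1}=v_t-\nabla F(z_t)/(\tau\mu_t)$.
>
> Return $\sum_t\gamma_tx_t/\sum_t\gamma_t$.

**Theorem 1.** *Assume A1.*

*(a) Let $\tau\in(0,1]$, $D\ge B$ and $\Delta=\lambda\tau^2D^2$. If $F(x_0)-F^*\le\Delta$, then Algorithm 1 returns a point with error at most $\Delta/2$.*

*(b) If $(z,\mu)$ is accurate for center $0$ and radius $3B$, then $\|z\|\le5B/2$ and $F(z)-F^*\le14\mu B^2$.*

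To solve a subproblem we halve the regularization repeatedly, through the levels $\mu_k=Qr2^{-k}$. The levels are grouped into epochs, and a gradient is queried only at the end of an epoch.

> **Algorithm 2** LAZY-SOLVER$(y,r,m)$
>
> Take the least $\mu\ge\mu_0$ for which $z=y-(\nabla^2F(y)+\mu I)^{-1}\nabla F(y)$ has $\|z-y\|\le r$. Query $\nabla F(z)$ and set $a=0$.
>
> While $a<m$ and $\|z-y\|<r$:
> 1. Set $b=m-\lfloor2(m-a)/3\rfloor$ and $(z',g)=(z,\nabla F(z))$.
> 2. For $k=a+1,\dots,b$, set $(z',g)\leftarrow$ DESCEND$(z',g,k,\,40\cdot2^{b-(a+k)/4})$, leaving this loop early if $\|z'-y\|\ge r$.
> 3. Query $\nabla F(z')$. If $(z',\mu_k)$ is accurate, where $k$ is the last level run, set $(z,\mu,a)\leftarrow(z',\mu_k,k)$.
>
> Return $(z,\mu)$.

**Theorem 2.** *Let $m\ge0$ be an integer.*

*(a) Under A3, Algorithm 2 solves $(y,Qr2^{-m},r)$. In expectation it uses $O(\log(m+2))$ gradients and $O(2^{m/2})$ Hessians.*

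*(b) Under A3, the same subproblem can be solved deterministically with one gradient and $1+40(2^m-1)$ Hessians.*

*(c) Under A2, if $2^m\lambda\ge2H$, then $(y,\lambda,r)$ can be solved deterministically with $m+1$ gradients and $m\lceil8\alpha r\rceil$ Hessians.*

The inner solver queries no gradients. It carries an estimate $g$ of $\nabla F(z)$.

> **Algorithm 3** DESCEND$(z,g,k,n)$
>
> Set $\mu=\mu_k$ and $h=r/n$. While $p:=g+\mu(z-y)$ has $\|p\|>\mu r/4$:
> 1. Set $s=-\big(\nabla^2F(z)+(\mu+\|p\|/h)I\big)^{-1}p$.
> 2. Draw $\xi$ uniformly from $[0,1]$. Set $g\leftarrow g+\nabla^2F(z+\xi s)s$, and then $z\leftarrow z+s$.
>
> Return $(z,g)$.

Its analysis rests on the following form of (1).

**Lemma 1.** *Let $G$ be convex on $\mathbb R^d$ with $Q$-Lipschitz Hessian. For all $z,s$ and all $\xi\in[0,1]$,*
$$\|(\nabla^2G(z+\xi s)-\nabla^2G(z))s\|^2\le4Q\|s\|\,\langle\nabla G(z+s)-\nabla G(z),s\rangle.$$

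**Theorem 3.** *Assume A3, $n\ge4\cdot2^{k/2}$, and $\|p\|\le2\mu_kr$ on entry. Then Algorithm 3 runs at most $8n$ iterations in expectation. The error $g-\nabla F(z)$ evolves as a martingale whose squared increments have expected sum at most*
$$Q^2r^4\min\{16\cdot2^{-k}n^{-2},\ 8n^{-3}\}.$$

Combining the three layers gives the upper bounds.

**Theorem 4.**

*(a) $\mathcal E_{\rm det}(R,T)\le C\,QB^3/(R^{5/2}T)$.*

*(b) Let $\ell=\log_2\log_2(4K)$. If $R\ge C\ell$, then $\mathcal E_{\rm rand}(R,T)\le C\ell^{3/2}QB^3/(R^{3/2}T^2)$.*

*(c) For each fixed $R$ and all sufficiently large $T$, $\mathcal E_{\rm rand}(R,T)\le C\,QB^3\,T^{-2+2^{-R}}\log^3T$.*

*(d) Assume A2 and let $I\ge1$ be an integer. If $R\ge CI^2$ and $T\sqrt R\ge CI^3\alpha B$, a deterministic algorithm attains error $2^{-I}HB^2$.*

### Comparison with lower bounds

Each part of Theorem 4 has a counterpart.

**Theorem 5.**

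*(a) $\mathcal E_{\rm det}(R,T)\ge c\,QB^3/(R^{5/2}T)$.*

*(b) $\mathcal E_{\rm rand}(R,T)\ge c\,QB^3/(R^{3/2}T^2)$.*

*(c) $\mathcal E_{\rm rand}(R,T)\ge(CR)^{-3R-4}\,QB^3\,T^{-2+2^{-R}}$.*

*(d) If $T\sqrt R\log(2T)\le c\,\alpha B$ and $d$ is large enough, no randomized algorithm guarantees error below $cHB^2/(RT)$ under A2 with probability $2/3$.*

By (c), error $O(QB^3/T^2)$ requires $R\ge(1-o(1))\log_2\log T$, and by Theorem 4(b), $O(\log\log T)$ gradients suffice. By parts (a) of the two theorems, deterministic algorithms need $\Theta(T^{2/5})$ gradients for the same error.

## 4 Future work

We do not know whether the factor $\ell^{3/2}$ in Theorem 4(b) is needed when $R$ is large. Our bounds concern exact oracles, full Hessians and unrestricted dimension. Extending the trade-off to noisy Hessian-vector products is a natural next step.

## A Proof of Theorem 1

**(a)** Let $e=F-F^*$ and $\Phi_t=e(x_t)+\frac{\lambda\tau^2}2\|v_t-x^*\|^2$, so that $\Phi_0\le3\Delta/2$. Drop the index $t$ and put $g=\nabla F(z)$. Since $(1-\tau)x+\tau x^*=y-\tau(v-x^*)$, convexity gives
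$$e(z)\le(1-\tau)e(x)+\langle g,z-y\rangle+\tau\langle g,v-x^*\rangle.$$
Use $e(x_{t+1})\le(1-\gamma)e(x)+\gamma e(z)$ and expand $\|v_{t+1}-x^*\|^2$. The terms in $v-x^*$ cancel, leaving
$$\Phi_{t+1}\le\Phi_t-\gamma\tau e(x)+\tfrac\lambda2\big(\|g/\mu+z-y\|^2-\|z-y\|^2\big).$$
The first squared norm is at most $r^2/4$, and $\lambda r^2=\tau\Delta$. Let $N'$ count the steps with $\|z_t-y_t\|\ge r$. Summing over $t$,
$$\tau\sum_t\gamma_te(x_t)+\frac{N'\tau\Delta}2\le\frac{3\Delta}2+\frac{N\tau\Delta}8\le\frac{N\tau\Delta}4.$$
Hence $N'\le N/2$. All other steps have $\gamma_t=1$, so $\sum_t\gamma_t\ge N/2$. Jensen's inequality finishes the proof.

**(b)** The minimizer of $F+\frac\mu2\|\cdot\|^2$ has norm at most $B$. By strong convexity, $z$ is within $3B/2$ of it. Thus $\|z\|\le5B/2$ and $\|\nabla F(z)\|\le4\mu B$, so $e(z)\le4\mu B\|z-x^*\|\le14\mu B^2$. ∎

## B Proof of Theorem 2

We repeatedly use the following consequence of the triangle inequality:
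$$\|g+2\mu(z-y)\|\le\mu r\ \text{ and }\ \|z-y\|\le r\quad\Longrightarrow\quad\|g+\mu(z-y)\|\le2\mu r.\tag{2}$$

**(a)** The first pair has residual at most $Qr^2/2\le\mu r/2$, so it is accurate. It also has $\mu=\mu_0$ or $\|z-y\|=r$. Later pairs are accepted only when accurate, so the output solves the subproblem.

Consider one attempt at an epoch. By (2), every call meets the entry condition of Theorem 3. Its parameter $n_k=40\cdot2^{b-(a+k)/4}$ is at least $4\cdot2^{k/2}$. The attempt starts from an exact gradient, so at its end
$$\mathbb E\|g-\nabla F(z')\|^2\le\frac{Q^2r^44^{-b}}{100}\sum_{k>a}2^{-(k-a)/2}\le\frac{(\mu_br)^2}{32}.$$
With probability at least $1/2$ this error is at most $\mu_br/4$, and then the attempt is accepted. Each epoch therefore takes at most two attempts in expectation.

Put $j=m-a$. An attempt uses one gradient, and its expected number of Hessians is at most
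$$16\sum_kn_k=O(2^{b-a/2})=O(2^{m/2-j/6}).$$
An accepted attempt either ends the algorithm or replaces $j$ by $\lfloor2j/3\rfloor$. So there are $O(\log(m+2))$ epochs, and their expected Hessian counts sum to $O(2^{m/2})$.

**(b)** Take the same first pair, without querying $\nabla F(z)$. For $k=1,\dots,m$, and as long as $\|z-y\|<r$, we pass from an accurate pair at level $k-1$ to one at level $k$.

Let $\mu=\mu_k$, $G=F+\frac\mu2\|\cdot-y\|^2$ and $n=10\cdot2^k$. Compute
$$p=\nabla F(y)+\frac1n\sum_{j=0}^{n-1}\nabla^2G\big(y+\tfrac jn(z-y)\big)(z-y).$$
Then $\|p-\nabla G(z)\|\le Qr^2/(2n)$, so $\|p\|\le3\mu r$ by (2). Keeping $p$ fixed, repeat $n$ times
$$z\leftarrow z-\tfrac1n\nabla^2G(z)^{-1}p.\tag{3}$$
Each step has length at most $3r/n$. It changes $\nabla G$ by $-p/n$, up to an error of $9Qr^2/(2n^2)$. At the end, $\|\nabla G(z)\|\le5Qr^2/n=\mu r/2$. Level $k$ uses $20\cdot2^k$ Hessians, which gives the stated total.

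**(c)** Start with $\mu=\max\{2^m\lambda,\|\nabla F(y)\|/r\}$ and $z=y-\nabla F(y)/\mu$. The residual is at most $Hr\le\mu r/2$, and either $\mu=2^m\lambda$ or $\|z-y\|=r$.

While $\mu>\lambda$ and $\|z-y\|<r$, halve $\mu$, query $p=\nabla G(z)$, and run (3) with $n=\lceil8\alpha r\rceil$. By (2), each step $s$ satisfies $\alpha\|s\|\le1$ and $s^\top\nabla^2G(z)s\le4\mu r^2/n^2$. Taylor's formula and quasi-self-concordance give the standard estimate (cf. Doikov, 2023)
$$\|\nabla G(z+s)-\nabla G(z)-\nabla^2G(z)s\|\le\alpha\,s^\top\nabla^2G(z)s\int_0^1(1-t)e^{t\alpha\|s\|}dt\le\frac{4\alpha\mu r^2}{n^2}.$$
After $n$ steps, $\|\nabla G(z)\|\le4\alpha\mu r^2/n\le\mu r/2$. ∎

## C Proofs of Lemma 1 and Theorem 3

**Lemma 1.** Assume $s\ne0$ and define
$$q(w)=\langle\nabla G(w+\xi s)-\nabla G(w),s\rangle.$$
By convexity, $q\ge0$ on all of $\mathbb R^d$. Its gradient $(\nabla^2G(w+\xi s)-\nabla^2G(w))s$ is $2Q\|s\|$-Lipschitz. Hence
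$$0\le q\Big(z-\frac{\nabla q(z)}{2Q\|s\|}\Big)\le q(z)-\frac{\|\nabla q(z)\|^2}{4Q\|s\|}.$$
Finally, $q(z)$ is nondecreasing in $\xi$, again by convexity. ∎

**Theorem 3.** Let $G=F+\frac\mu2\|\cdot-y\|^2$. Condition on the state at the start of an iteration, and put
$$A=\nabla^2G(z),\quad E=\nabla^2G(z+\xi s)-A,\quad\Lambda=\|p\|/h,\quad w=\langle\nabla G(z+s)-\nabla G(z),s\rangle.$$
The loop condition gives $\Lambda\ge\mu n/4\ge\max\{\mu,4Qh\}$. Also $\|s\|\le h$, so Lemma 1 gives $\|Es\|^2\le4Qhw\le\Lambda w$.

We have $p=-(A+\Lambda I)s$, and the next residual is $p^+=-\Lambda s+Es$. Therefore
$$\|p\|^2-\|p^+\|^2=\|As\|^2+2\Lambda\,s^\top(A+E)s-\|Es\|^2.$$
Since $\mathbb E\,s^\top(A+E)s=w$, it follows that
$$\mathbb E\|p^+\|^2\le\|p\|^2-W,\qquad W:=\|As\|^2+\Lambda w.$$
By Cauchy–Schwarz and $w\ge\mu\|s\|^2$,
$$\|p\|^2\le(\|As\|+\Lambda\|s\|)^2\le(1+\Lambda/\mu)W\le2\Lambda W/\mu.$$
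Consequently
$$\mathbb E\|p^+\|\le\|p\|-\frac W{2\|p\|}\le\|p\|-\max\Big\{\frac{\mu h}4,\frac w{2h}\Big\}.$$
Telescope this inequality, starting from $\|p\|\le2\mu r$. The expected number of iterations is at most $8n$, and $\mathbb E\sum w\le4h\mu r$.

The increment of $g-\nabla F(z)$ is $Es-\mathbb E[Es]$. It has conditional mean zero and conditional second moment at most $\min\{4Qhw,Q^2h^4\}$. Summing gives the bounds $16Qh^2\mu r$ and $8nQ^2h^4$, as claimed. ∎

## D Proof of Theorem 4

Assume A3 and fix $m$. Solve the subproblem $(0,3QB2^{-m},3B)$. By Theorem 1(b), the solution has $\mu=3QB2^{-m}$ and error at most $42QB^32^{-m}$.

Then run Algorithm 1 for $i=0,1,\dots$ with $D=4B$, $\tau_i=2^{-2i/7}$ and $\lambda_i=Q\tau_i^{3/2}D2^{-m}$. Here $\Delta_i=64QB^32^{-m-i}$, so Theorem 1(a) applies inductively. The phase lengths grow geometrically. Hence, for every $N\ge1$, at most $N$ subproblems give error
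$$O\big(QB^32^{-m}N^{-7/2}\big).\tag{4}$$

**(a)** Use Theorem 2(b) with $N=\lceil R/2\rceil$. Every subproblem after the first needs one more gradient in Algorithm 1, so the total is at most $2N-1\le R$. Take the largest $m\ge0$ with $N(1+40(2^m-1))\le T$. Then $2^m\ge cK$, and (4) gives the claim.

**(b)** Take $m=\lfloor2\log_2(K\ell)\rfloor$, so that $\log(m+2)=O(\ell)$. By Theorem 2(a), a subproblem costs $O(\ell)$ gradients and $O(K\ell)$ Hessians in expectation. With $N=\lfloor R/(C\ell)\rfloor$, the expected totals are at most $R/6$ and $T/6$. By Markov's inequality both budgets are respected with probability at least $2/3$, and (4) gives the claim.

**(c)** Let $y=0$, $r=3B$ and $n=\lfloor T/(C\log T)\rfloor$. Set $m_0=0$ and, for $1\le i\le R$,
$$\epsilon_i=n^{-2+2^{-i}}\log_2n,\qquad m_i=\lfloor\log_2(1/\epsilon_i)\rfloor.$$
Compute the first pair of Algorithm 2, which has $\mu=\mu_0$ by Theorem 1(b). Instead of querying $\nabla F(z)$, set
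$$g=\nabla F(0)+\frac1n\sum_{j=0}^{n-1}\nabla^2F\big(\tfrac{j+\xi_j}nz\big)z$$
with independent uniform $\xi_j\in[0,1]$. This estimate is unbiased, with variance at most $Q^2r^4n^{-3}$.

Run DESCEND with this same $n$ at levels $1,\dots,m_R$, aborting if an entry condition fails. The requirement $n\ge4\cdot2^{k/2}$ holds for large $n$. Replace $g$ by the true gradient after levels $m_1,\dots,m_{R-1}$. This uses $R$ gradients and, in expectation, $O(n\log n)\le T/6$ Hessians.

Call levels $m_{i-1}+1,\dots,m_i$ the $i$-th block. By Theorem 3, the variance accumulated in a block, in units of $Q^2r^4$, is at most $(1+8m_1)n^{-3}$ for $i=1$ and at most $32\epsilon_{i-1}n^{-2}$ for $i\ge2$. Both bounds are $O(\epsilon_i^2/\log n)$. By Doob's inequality, with probability $1-O(R/\log n)$ the tracking error stays below $Qr^2\epsilon_i/4$ throughout block $i$, for every $i$.

On this event, the first entry condition holds for large $n$, because $\|z\|\le5r/6$ leaves slack $\mu_1r/6$ in (2). Every level then ends with an accurate pair. So Theorem 1(b) and (2) give all later entry conditions. By Theorem 1(b), the final error is $O(QB^3\epsilon_R)$.

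**(d)** Starting from $0$, run phases $i=0,\dots,I-1$ with $D=B$, $\tau=39I^2/R$ and $\lambda_i=H2^{-i}/\tau^2$. Then $\Delta_i=2^{-i}HB^2$, and Theorem 2(c) applies with $m=i+1\le I$. There are at most $13I/\tau$ subproblems. In total we use at most $39I^2/\tau=R$ gradients and at most
$$13I^2/\tau+104I^2\alpha B\sqrt\tau\le T$$
Hessians. ∎

## E Proof of Theorem 5

Fix a smooth $\theta:\mathbb R\to[0,\frac14]$ supported in $(0,1)$, with $|\theta'|\le1$ and $\theta=\frac14$ on $[\frac13,\frac23]$. Thus $\int\theta\ge\frac1{12}$. For a *cell* $\omega=(t_0,t_0+h)$, write $\theta_\omega(t)=\theta((t-t_0)/h)$. Against randomized algorithms we draw $F$ at random, so we may fix the algorithm's random seed.

### E.1 The chain

Let $N=4R$, $k=\lceil T/R\rceil$ and $\delta=B/(4N^{3/2})$. For orthonormal $u_1,\dots,u_N$, define
$$t_1(x)=4N\delta-\langle u_1,x\rangle,\qquad t_i(x)=\langle u_{i-1}-u_i,x\rangle\ \ (i\ge2),\qquad f(x)=\sum_{i=1}^N\psi_i(t_i(x)).$$
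Each *link* $\psi_i$ will be smooth and convex, zero on $(-\infty,\delta]$, and of slope $\zeta$ on $[2\delta,\infty)$.

Then $f\ge0$, and $f$ vanishes at $x^\circ=4N\delta\sum_iu_i$, which has norm $B$. Since $\psi_i(t)\ge\zeta(t-2\delta)$,
$$|\langle u_N,x\rangle|\le\delta\quad\Longrightarrow\quad f(x)\ge\zeta N\delta.\tag{5}$$
The linear part of $x\mapsto(t_i(x))_i$ has norm at most $2$. Hence $\|\nabla^2f\|\le4\max\psi_i''$ and $\|\nabla^3f\|\le8\max|\psi_i'''|$.

We write $\hat t_i$ for $t_i$ with its $u_i$ term omitted. We cut $[\delta,2\delta]$ into $n$ cells of width $h=\delta/n$.

### E.2 Part (a)

Take $n=2k$, $d=N+R+T+1$ and $F=f$. Each $\psi_i''$ will be a sum of $\frac{Qh}8\theta_\omega$ over $k$ cells. Thus A3 holds and $\zeta\ge kQh^2/96$.

An adversary keeps a count $j$ of fixed links, initially $0$. It fixes link $j+1$ on receiving a gradient query, or on receiving the $k$-th Hessian query since it last fixed a link. To do so, it takes $u_{j+1}$ orthogonal to $u_1,\dots,u_j$ and to all queries so far, including the current one. It chooses $k$ cells that avoid the values of $\hat t_{j+1}$ at those at most $k$ Hessian queries, and then increments $j$.

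Every query is answered using the fixed links only. At the end $j\le2R<N$. The remaining links are then fixed in the same way, with their vectors also orthogonal to the output.

These answers agree with $f$. Indeed, consider a query answered with $j$ links. It has $t_i=0$ for $i>j+1$. If it caused a link to be fixed, it also has $t_{j+1}=0$. Otherwise it is a Hessian query, and $\psi_{j+1}''(t_{j+1})=0$ by the choice of cells.

By (5), the error is at least $\zeta N\delta\ge cQN\delta^3/k\ge c'QB^3/(R^{5/2}T)$. ∎

### E.3 Parts (b) and (d)

Take $n=16k$. Draw the frame $(u_i)$ uniformly, and draw cells $\omega_1,\dots,\omega_N$ uniformly and independently. We will support $\psi_i''$ in $\omega_i$. Put $\eta=\zeta N\delta/B^2=\zeta/(16N^2\delta)$.

**The links.** For (b), take $\psi_i''=\frac{Qh}{16}\theta_{\omega_i}$. Then $\|\nabla^3f\|\le Q/2$ and $\zeta\ge Qh^2/192$.

For (d), take $\zeta=Hh/24$ and $\psi_i''=\beta\,(e^{\alpha h\theta_{\omega_i}/2}-1)$, with $\beta$ chosen so that the integral is $\zeta$. This function is maximal on the middle third of its cell. So $\psi_i''\le3\zeta/h$, which gives $\nabla^2f\preceq\frac H2I$ and
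$$\beta\le\frac{3\zeta}{h(e^{\alpha h/8}-1)}.$$
Since $h\ge B/(1024T\sqrt R)$, the hypothesis of (d) gives $e^{\alpha h/8}-1\ge384N^2n$, and hence $\beta\le\eta/8$. From $|\psi_i'''|\le\frac\alpha2(\psi_i''+\beta)$ we obtain
$$|\nabla^3f[v,u,u]|\le\alpha\|v\|\big(\nabla^2f[u,u]+\tfrac\eta2\|u\|^2\big).\tag{6}$$

**Large queries.** The usual way to handle these is to compose $f$ with a soft projection. That would leak gradients into Hessians, so we cut $f$ off at a hidden radius instead.

Choose $L$, independent of $d$ and of the random choices, with $f(x)\le L(1+\|x\|)$. Let $\chi$ be smooth and convex, zero on $(-\infty,0]$, and of slope $1$ on $[1,\infty)$. Let $D=2^JD_0$, where $J$ is independent and uniform on $\{1,\dots,2^{R+T+6}\}$. Define
$$F(x)=f(x)+D\,\chi\Big(\frac{(4L+1)(\|x\|-D)-f(x)}D\Big)+\frac\eta2\|x\|^2.$$
This function is convex, because $(a,b)\mapsto a+D\chi((b-a)/D)$ is convex and nondecreasing in each argument. For $D_0\ge\max\{1,2B\}$:

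- on $\|x\|\le D$, we have $F=f+\frac\eta2\|x\|^2$;
- on $\|x\|\ge2D$, we have $F=(4L+1)\|x\|+\frac\eta2\|x\|^2$ up to a constant.

The first three derivatives of $f$ are bounded. So, uniformly in $x$ and $d$,
$$\nabla^2F=(1-\chi')\nabla^2f+\eta I+O(1/D_0),\qquad\nabla^3F=(1-\chi')\nabla^3f+O(1/D_0).$$
Moreover $F\ge\frac\eta2\|x\|^2$ and $F(x^\circ)=\eta B^2/2$, so $\|x^*\|\le B$. For large $D_0$, therefore, $F$ satisfies A3 in case (b). By (6), it satisfies A2 in case (d).

**A simulated oracle.** Keep a count $j$ of released links, initially $0$. Answer a query with $\|x\|>D$ by the outer formula above. For a query with $\|x\|\le D$ and $j<N$, release link $j+1$ in either of two cases:

- it is a gradient query;
- it is a Hessian query and $\omega_{j+1}$ meets the interval $\hat t_{j+1}(x)\pm h/2$.

Answer queries with $\|x\|\le D$ using the released links and the quadratic term. The simulation agrees with the true oracle unless one of the following events occurs. In both we count the output as a query.

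1. *Some query has $D<\|x\|<2D$.* Condition on everything but $J$. The simulated run depends on $J$ only through the bits $\mathbf 1\{\|x\|>D\}$, so fewer than $2^{R+T+1}$ query points are possible. Each lies in the shell of at most one $J$. This event has probability at most $1/32$.

2. *Some query with $\|x\|\le D$, made at count $j$, has $|\langle u_i,x\rangle|>h/2$ for some $i>j$.* The run up to that query depends on the frame only through $u_1,\dots,u_j$. So the conditional second moment of $\langle u_i,x\rangle$ is at most $D^2/(d-N)$. For large $d$, this event has probability at most $1/32$.

**Progress.** Let $X_i$ indicate that link $i$ is released by one of the first $k$ Hessian queries made at count $i-1$. Condition on everything but $\omega_i$. Until the release, the queries follow a sequence that does not depend on $\omega_i$. Each of them meets at most two cells, so $\mathbb EX_i\le2k/n=1/8$.

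Gradient queries release at most $R$ links, and the remaining Hessian queries release at most $T/k\le R$. Releasing all $N$ links thus requires $\sum_iX_i\ge N/2$, which has probability at most $1/4$.

With probability above $1/2$, none of these three events occurs. Then $F(\hat x)\ge\zeta N\delta=\eta B^2$. This follows from (5) if $\|\hat x\|\le D$, and from the quadratic term otherwise. Since $F^*\le\eta B^2/2$, the error is at least $\zeta N\delta/2$. This is at least $cQB^3/(R^{3/2}T^2)$ in case (b), and at least $cHB^2/(RT)$ in case (d). ∎

### E.4 Part (c)

Let $b=24R$ and $A=C_1R^2$ for a large constant $C_1$. Set $k_1=T$ and $k_{i+1}=\sqrt{k_i}/A$, so that $k_{R+1}\ge T^{2^{-R}}/A^2$. If $k_{R+1}<1$, the claim follows from part (b). Otherwise every $k_i\ge1$, and we work in one dimension.

**Construction.** Build a tree of half-open intervals with root $[-B/2,B/2)$. Cut each node of depth less than $R$ into $b+2$ equal parts: two outer *flanks* and $b$ children. Cut each node of depth $R$ into three equal parts: two flanks and a middle *plateau*, of length $w=B/(3(b+2)^R)$.

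Let $h=w/(2T)$. In each flank of each node of depth $i\ge1$, fix $2T$ disjoint cells of width $h$. Activate each cell independently with probability $k_i/(2T)$, and set
$$F''(x)=Q(|x|-B/2)_++\sum_{\omega\text{ active}}Qh\,\theta_\omega(x).$$
Each active cell contributes mass $\zeta=Qh^2\int\theta$. Independently, choose a uniform leaf and a uniform sign, and set $F'=\pm\zeta\lfloor k_{R+1}\rfloor$ on that leaf's plateau. This slope is less than $QB^2/8$ in absolute value, so A3 holds. Let $V_i$ be the ancestor of the chosen leaf at depth $i$.

**Claim.** *Let $1\le i\le R$. An observer is told $V_i$ and the function $F'$ outside $V_i$, and makes $T$ Hessian queries. Up to total variation $1/(24R)$, its view is independent of the leaf and the sign, given $V_i$.*

Give the observer every activation outside the two flanks of $V_i$. The function $F'$ outside $V_i$ depends on each of these flanks only through its total. By exchangeability, we may therefore list the $2T$ activations of a flank in advance and assign them to cells in order of first query. Give the observer the first $T$ entries of each list. All of this information is independent of the leaf and the sign.

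What remains of $F'$ outside $V_i$ is a pair $(S+X,\,S'+X')$. Here $S,S'$ are $\mathrm{Bin}(T,k_i/(2T))$ variables, independent of each other and of the rest. The integers $X,X'$ satisfy $|X|+|X'|\le Y+2k_{R+1}$, where $Y$ counts the active cells between the two flanks. We have
$$\mathbb EY=\sum_{j=i+1}^R2b^{j-i}k_j\le4bk_{i+1}.$$
By unimodality, shifting a binomial by one changes its law, in total variation, by its largest atom. Here that atom is $O(k_i^{-1/2})$. Deleting $X$ and $X'$ therefore changes the joint law by $O(bk_{i+1}/\sqrt{k_i})=O(b/A)\le1/(24R)$. This proves the claim.

**Conclusion.** Call the $i$-th gradient query a *hit* if it lies in $V_i$. The first one hits with probability at most $1/b$, because $F''$ is independent of the leaf.

If the first $i$ gradient queries miss, they all lie outside $V_i$. The observer can then simulate the algorithm up to its next gradient query. So the first hit occurs at query $i+1$ with probability at most $1/b+1/(24R)$.

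Likewise, apply the claim with $i=R$. With probability at most $1/2+1/(24R)$, there is no hit and the output lies strictly on the downhill side of the plateau's midpoint.

These probabilities sum to at most $7/12<2/3$. In every other case, convexity shows that the error is at least
$$\zeta\lfloor k_{R+1}\rfloor\frac w2\ \ge\ \frac{cQw^3\,T^{2^{-R}}}{A^2T^2}\ \ge\ (CR)^{-3R-4}\,QB^3\,T^{-2+2^{-R}}.\qquad∎$$
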